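# Which Hedge Peaks Highest? A Universal Ordering of Alignment Methods under Reward Hacking

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model is optimized against a proxy reward, its true reward often rises and then falls. Every alignment method has a parameter that can be tuned to stop at the peak. We ask which method has the highest peak. One would expect the answer to depend on how the proxy errs, but for five standard methods that use the proxy's ranking it does not. For every true reward, Best-of-$n$ (BoN) peaks at least as high as Best-of-Poisson (BoP). BoP is followed by the KL-tilted policy that it was designed to approximate, then by early-stopped self-play, and last by the regularized Nash policy. We also prove that no number of rounds of exact self-play improves on one tuned round. In the worst case, the four lower methods retain the fractions $0.893$, $0.875$, $e/4$ and $0$ of the BoN peak, and these constants are sharp. For RLHF on raw scores and for Bradley–Terry judges, the BoN ceiling holds up to an explicit error, which vanishes for Gaussian scores as optimization strengthens. Soft Best-of-$n$ can exceed the ceiling, but it falls back below it when given too many samples, even with an optimally tuned temperature.

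## 1 Introduction

Alignment methods optimize a computable *proxy* reward in place of the *true* reward. Moderate optimization usually helps, while strong optimization exploits the errors of the proxy [2]. Khalaf et al. [1] study this effect for inference-time methods. They propose to *hedge* by tuning each method to its hacking threshold, the parameter at which the true reward peaks, and their algorithm `HedgeTune` locates that threshold. They also introduce Best-of-Poisson, which is within $8\times10^{-4}$ in KL divergence of the optimal tilted policy when rewards are uniform.

Hedging selects a parameter once a method has been chosen. It does not say which method to choose, or whether training on the proxy could do better than sampling with it. Existing comparisons concern the proxy reward at a given KL budget [3, 4] or worst-case regret over a class of true rewards [5, 6]. Neither kind of result ranks two tuned methods on the instance at hand.

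<p align="center"><b>If every method is stopped at its own hacking threshold, which one attains the highest true reward?</b></p>

**Overview of main results.** BoP is BoN with a random number of samples. We take this idea further. When the judge is the proxy's ranking, the tilted policy, the self-play trajectory and the regularized Nash policy are also exactly BoN with a random number of samples. More importantly, the resulting families are nested: each policy is a mixture of policies from the preceding family, with weights that do not depend on the instance. Since an average cannot exceed a maximum, the peaks are ordered.

In particular, the approximation error of BoP always works in its favor. Tuned BoP is never worse than the tuned tilt, although the tilt is optimal for the proxy at every KL budget.

Our contributions are as follows:

- We prove a total ordering of five alignment methods that holds for every true reward (Theorem 1).
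- We show that all iterates of a broad class of self-play algorithms are mixtures of one-round policies, so iteration cannot raise the peak (Theorem 2).
- We determine the exact worst-case loss of each method against BoN (Theorem 3), and we locate Soft Best-of-$n$ relative to the ordering (Theorem 4).
- We extend the ceiling, with an error term, to raw scores and Bradley–Terry judges (Theorem 5). We also give an example in which these methods lose nearly all of the BoN peak (Proposition 1).

## 2 Ordering the Peaks

**Notation and Technical Assumptions.** Let $\pi_{\rm ref}$ be the reference policy. We work in the continuous model of [1, 3].

**Assumption 1.** For each prompt, the proxy score of a response drawn from $\pi_{\rm ref}$ has a continuous distribution. Its quantile $U$ is therefore uniform on $[0,1]$.

Let $r(u)$ be the mean true reward of a response with quantile $u$. We assume only that $r$ is bounded and measurable. In particular, hacking curves may have several peaks, as they sometimes do in practice [7].

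All policies below have a density $q(U)$ with respect to $\pi_{\rm ref}$. We write
$$G(u)=\int_0^u q(v)\,dv,\qquad V(q)=\int_0^1 r(u)\,q(u)\,du$$
for the CDF and the true reward of such a policy. In Sections 2–4, $q$ is the same for all prompts, so $r$ may be averaged over any prompt distribution.

In those sections the judge prefers the response with the higher proxy score, as in [3, 8]. A response with quantile $u$ then has win rate $G(u)$ against a policy with CDF $G$.

**Alignment methods.** We compare five families. Each starts at $\pi_{\rm ref}$.

1. **BoN** returns the best of $n$ samples. We write $f(n)=\int_0^1 r(u)\,nu^{n-1}du$ for its true reward.
2. **BoP** returns the best of $1+\mathrm{Poisson}(\mu)$ samples [1].
3. **Tilt** maximizes $\mathbb E[U]-\lambda^{-1}D_{\rm KL}(\pi\Vert\pi_{\rm ref})$, so $q\propto e^{\lambda u}$. This is RLHF on calibrated rewards, and it is also the IPO optimum [9, 3].
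4. **Flow** is unregularized self-play stopped at time $t$. It solves $\partial_t\log q_t=2G_t-1$ with $q_0=1$, the small-step limit of exponential-weights self-play [10].
5. **Nash** is the equilibrium of the win-rate game with KL coefficient $1/\lambda$ [11, 8]. It solves $q\propto e^{\lambda G}$.

**Definition 1 (Peak).** The *peak* of a family $\mathcal F$ is $\mathsf P(\mathcal F)=\sup_{q\in\mathcal F}V(q)$.

The peak is the true reward that perfect hedging delivers. The following table, derived in Appendix B, shows that each method is the best of $N$ samples for a suitable random $N$.

| Method | CDF $G(u)$ | $\Pr(N=n)$, $n\ge1$ | Law of $N$ |
|---|---|---|---|
| BoP$(\mu)$ | $u\,e^{\mu(u-1)}$ | $e^{-\mu}\mu^{n-1}/(n-1)!$ | shifted Poisson |
| Tilt$(\lambda)$ | $\dfrac{e^{\lambda u}-1}{e^\lambda-1}$ | $\dfrac{\lambda^n}{n!\,(e^\lambda-1)}$ | Poisson given $N\ge1$ |
| Flow$(t)$ | $\dfrac{u}{u+e^t(1-u)}$ | $e^{-t}(1-e^{-t})^{n-1}$ | geometric |
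| Nash$(\lambda)$ | $-\dfrac1\lambda\log\bigl(1-(1-e^{-\lambda})u\bigr)$ | $\dfrac{(1-e^{-\lambda})^n}{n\lambda}$ | logarithmic |

Conditioning the Poisson variable to be positive, instead of adding one to it, thus removes the KL gap of BoP entirely. The next theorem shows that this change never raises the peak.

**Theorem 1 (Universal Ordering).** For every true reward,
$$\mathsf P(\mathrm{BoN})\ \ge\ \mathsf P(\mathrm{BoP})\ \ge\ \mathsf P(\mathrm{Tilt})\ \ge\ \mathsf P(\mathrm{Flow})\ \ge\ \mathsf P(\mathrm{Nash}).$$
Each policy in the last four families is a mixture of policies from the family on its left, with weights independent of $r$. Each inequality is strict whenever its left side exceeds $\max\{f(1),\limsup_n f(n)\}$.

The strictness condition says that hedging matters: the peak is higher than both no optimization and unlimited optimization.

Two of the mixtures are especially simple. The tilt is an exponentially weighted average of BoP over $\mu\in[0,\lambda]$. The regularized Nash policy is exactly the time average of *unregularized* self-play over $[0,\lambda]$. These identities also locate the hacking thresholds.

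**Corollary 1 (Thresholds Are Crossing Points).** For $\lambda>0$,
$$(1-e^{-\lambda})\,V'_{\rm Tilt}(\lambda)=V_{\rm BoP}(\lambda)-V_{\rm Tilt}(\lambda),\qquad \lambda\,V'_{\rm Nash}(\lambda)=V_{\rm Flow}(\lambda)-V_{\rm Nash}(\lambda).$$

Moreover, each true reward in the table equals $\sum_n\Pr(N=n)f(n)$. The BoN curve therefore determines the best KL coefficient and the best stopping time before any training is run.

## 3 Iterated Self-Play: One Round Is Enough

Practical self-play takes finite steps, regularizes toward the reference or an earlier checkpoint, and varies its opponents. The following definition allows all of these choices.

**Definition 2 (Self-Play Scheme).** A *self-play scheme* is a sequence of densities with $q_0=1$ and
$$\log q_{j+1}=\sum_{i\le j}\alpha_{ji}\log q_i+\sum_{i\le j}\eta_{ji}\,G_i+\lambda_j\,G_{j+1}+c_j,\tag{1}$$
where $\alpha_{ji},\eta_{ji},\lambda_j\ge0$ are arbitrary and $c_j$ normalizes $q_{j+1}$.

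The exact updates of SPPO [10] and WIND [8] have this form. So does Nash-MD [11], when its geometric-mixture opponent is counted as an iterate. A step with $\lambda_j>0$ solves a regularized game exactly, so proximal methods that repeatedly move their anchor are included as well.

**Theorem 2 (One Round Is Enough).** Every iterate of every self-play scheme is a mixture of tilted policies. Consequently, for every true reward,
$$\sup_{\text{schemes}}\ \sup_j\ V(q_j)=\mathsf P(\mathrm{Tilt}).$$

The same ceiling applies to averages of checkpoints. Running BoN on top of a checkpoint gives the CDF $G_j^n$, which is again a probability generating function. That combination therefore cannot exceed $\mathsf P(\mathrm{BoN})$.

## 4 The Price of Each Hedge

We next measure the gaps in Theorem 1 for nonnegative true rewards, such as accuracy. For $n\ge2$, let $\rho_{\mathcal F}(n)$ be the largest constant such that
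$$\mathsf P(\mathcal F)\ge\rho_{\mathcal F}(n)\,f(n)\qquad\text{for all }r\ge0.$$

Each CDF in the table has the form $A(\theta u)/A(\theta)$. The functions $A(z)$ are, in order,
$$ze^z,\qquad e^z-1,\qquad \frac z{1-z},\qquad -\log(1-z),$$
and the parameters $\theta$ are $\mu$, $\lambda$, $1-e^{-t}$ and $1-e^{-\lambda}$.

**Theorem 3 (Sharp Losses).** For each of the four families,
$$\rho_{\mathcal F}(n)=\frac1n\cdot\max_\theta\frac{\theta^n}{A(\theta)}\cdot\min_z\frac{A'(z)}{z^{n-1}},\tag{2}$$
where $\theta$ and $z$ range over $(0,\infty)$ for BoP and Tilt, and over $(0,1)$ for Flow and Nash. In particular:

| $\mathcal F$ | $\rho_{\mathcal F}(n)$ | $\inf_{r\ge0}\mathsf P(\mathcal F)/\mathsf P(\mathrm{BoN})$ |
|---|---|---|
| BoP | $1-O(1/n)$ | $\rho_{\rm BoP}(2)\approx0.893$ |
| Tilt | $1-O(1/n)$ | $\rho_{\rm Tilt}(3)\approx0.875$ |
| Flow | $\frac14(1+\frac1n)^{n+1}$ | $e/4\approx0.680$ |
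| Nash | $(e+o(1))/\log n$ | $0$ |

BoP and the tilt are thus nearly lossless when the hacking threshold is large. Solving the regularized game, in contrast, can lose an unbounded factor against one round of training.

**Soft Best-of-$n$.** The third method tuned in [1] is SBoN$(n,\lambda)$ [12]. It draws $n$ responses and selects response $i$ with probability proportional to $e^{\lambda U_i}$. Write $S(n)=\sup_{\lambda\ge0}V(\mathrm{SBoN}(n,\lambda))$ for its true reward with a tuned temperature.

**Theorem 4 (Soft Best-of-$n$).**

(a) For every $n\ge2$ and $0<\lambda<\infty$, there is a true reward with values in $[0,1]$ for which SBoN$(n,\lambda)$ strictly exceeds $\mathsf P(\mathrm{BoN})$.

(b) If $r$ is continuous at $1$, then $S(n)\to\mathsf P(\mathrm{Tilt})$ as $n\to\infty$. If also $\mathsf P(\mathrm{BoN})>\max\{f(1),r(1)\}$, then
$$\lim_{n\to\infty}S(n)<\mathsf P(\mathrm{BoN})\le\sup_nS(n).$$

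Part (a) shows that the ceiling does not follow merely from favoring higher scores. Part (b) shows that tuning the temperature never fully repairs oversampling. By Theorem 3, the gap between the limit and the BoN peak is small when the threshold is large, which agrees with the nearly flat curves reported in [1].

## 5 Beyond Ranks: Raw Scores and Bradley–Terry Judges

RLHF usually tilts by the raw proxy score $z$, and self-play often uses the Bradley–Terry win probability $1/(1+e^{z'-z})$. Fix a prompt. We call a policy **$\kappa$-regular** if its density is proportional to $e^{\Psi(z)}$ for some $\Psi\in C^2$ with
$$\Psi'\ge0,\qquad|\Psi''|\le\kappa\,\Psi'.$$

The RLHF and DPO optimum, $\Psi(z)=\lambda z$, is $0$-regular. If Bradley–Terry win rates replace the $G_i$ in (1), then each iterate has, up to a constant,
$$\Psi(z)=\int\frac{\nu(dz')}{1+e^{z'-z}}$$
for a finite positive measure $\nu$. All these iterates are $1$-regular, including the IPO and Nash policies.

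Let $s=\log\frac u{1-u}$, and let $Q(s)$ be the score at quantile $u$. Assume that $Q\in C^2$ and $Q'>0$, and put
$$\delta(s)=\kappa\,Q'(s)+\frac{|Q''(s)|}{Q'(s)}.$$

**Theorem 5 (Approximate Ceiling).** For every true reward with values in $[0,1]$ and every $\kappa$-regular policy $\pi$,
$$V(\pi)\le\mathsf P(\mathrm{Flow})+1.65\;\mathbb E_\pi\bigl[\delta+\tfrac14\delta^2\bigr]+5.3\;\mathbb E_\pi[1-U].\tag{3}$$
Suppose the scores are Gaussian with fixed variance, and $\kappa$ is fixed. Then the error terms tend to zero as the proxy win rate $\mathbb E_\pi[U]$ tends to one. For RLHF they are $O\bigl(1/D_{\rm KL}(\pi\Vert\pi_{\rm ref})\bigr)$.

The error terms do not depend on the true reward. With Gaussian scores, strongly optimized RLHF is therefore asymptotically capped by the fourth family in Theorem 1, and hence by BoN.

## 6 Example: The Gaps in a Toy Model

Khalaf et al. [1] illustrate hacking with the reward
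$$r(u)=\frac{u^p(1-u)}{C_p},\qquad C_p=\frac{p^p}{(p+1)^{p+1}},$$
whose maximum is $1$. For an integer $p\ge2$, BoN peaks at $n=p$. The methods separate as this threshold grows.

**Proposition 1.** As $p\to\infty$:

(a) The peaks of BoN, BoP and Tilt tend to $e/4$.

(b) $\mathsf P(\mathrm{Nash})\le e/\log p$.

(c) With Gaussian scores of fixed variance, the best RLHF policy has true reward $O((\log p)^{-1/2})$. The best $1$-regular policy has true reward $O((\log p)^{-1/4})$.

The reason is that the best responses occupy a window of bounded width in $s$. BoN can place constant mass on any such window in the upper tail. The methods in (b) and (c) spread their mass more thinly as they move up.

## 7 Related Work

**Reward hacking.** Gao et al. [2] measured hacking curves for both BoN and reinforcement learning. The closest work to ours is [1]. Its KL estimate shows that BoP and the tilt have similar true rewards, but it does not determine the sign of the difference. Misra et al. [7] bound the number of turning points of the BoN curve and show that pooling scores can improve on BoN. They also construct an instance on which no SBoN temperature schedule is both monotone and useful, and they name training-time methods as an open direction. Theorem 4(b) shows that tuned SBoN is nonmonotone on every instance that satisfies its hypotheses.

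**Best-of-$n$ and training.** BoN is close to optimal for the proxy win rate at a given KL budget [3, 4]. Huang et al. [5] and Sriraman and Block [6] study its worst-case regret under different error measures. Aminian et al. [13] give regret bounds for SBoN. Yang et al. [8] relate iterated BoN to the win-rate game. To our knowledge, no earlier work orders these methods for every true reward or caps the iterates of self-play by a single round.

**Random maxima.** The laws in our table are classical examples of power-series distributions [14]. Geometric maxima form the Marshall–Olkin family [15]. Papernot and Steinke [16] use Poisson, geometric and logarithmic numbers of runs for private hyperparameter tuning. We claim no novelty for these laws or for their generating functions. Theorem 2 uses the standard fact that the exponential of minus a Bernstein function is completely monotone [17].

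## 8 Conclusion

Among five standard ways of optimizing a proxy's ranking, tuned BoN always attains the highest true reward, and iterated self-play never improves on one tuned round. In this setting, training can save inference cost but cannot raise the peak.

Our results concern exact updates over all policies under Assumption 1. A neural policy that generalizes across prompts, or that optimizes inexactly, may leave the families studied here. For raw scores we obtain only the approximate ceiling (3). We also leave open whether continuous-time self-play with a KL penalty is capped at every time by $\mathsf P(\mathrm{Flow})$. Theorem 1 proves this for its equilibrium, and Theorem 2 caps its exponential-weights discretizations by $\mathsf P(\mathrm{Tilt})$.

---

# Supplementary Material

## A Overview

- Appendix B derives the table of Section 2 and proves Theorem 1 and Corollary 1.
- Appendix C proves Theorem 2.
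- Appendix D proves Theorems 3 and 4.
- Appendix E proves Theorem 5 and Proposition 1.

## B Ordering the Peaks

### B.1 Closed forms

The best of $N$ samples has CDF $\mathbb E[u^N]$. This gives the BoP row. Integrating $q\propto e^{\lambda u}$ gives the Tilt row.

For Flow, integrate $\partial_tq_t=(2G_t-1)q_t$ over $[0,u]$ to obtain $\partial_tG_t=G_t^2-G_t$ with $G_0(u)=u$. The unique solution is the one in the table.

The Nash row is the case $\tilde q=1$ of the following lemma.

**Lemma 1.** Let $\tilde q$ be a density with CDF $\tilde G$. Let $\lambda>0$ and $\theta=1-e^{-\lambda}$. The unique density satisfying $q\propto\tilde q\,e^{\lambda G}$ is
$$q=\frac\theta\lambda\cdot\frac{\tilde q}{1-\theta\tilde G}.$$

*Proof.* If $q=c\,\tilde q\,e^{\lambda G}$, then $(e^{-\lambda G})'=-\lambda c\,\tilde q$. Hence $e^{-\lambda G}=1-\lambda c\,\tilde G$, and evaluating at $u=1$ gives $\lambda c=\theta$. Conversely, the displayed density has $G=-\lambda^{-1}\log(1-\theta\tilde G)$ and solves the equation. ∎

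Expanding each CDF in powers of $u$ gives the law of $N$.

### B.2 Proof of Theorem 1 and Corollary 1

BoP is a mixture of BoN by definition. For the other three steps, we claim that
$$G^{\rm Tilt}_\lambda=\int_0^\lambda G^{\rm BoP}_\mu\;\frac{e^\mu}{e^\lambda-1}\,d\mu,\tag{4}$$
$$G^{\rm Flow}_t=\int_0^\infty G^{\rm Tilt}_\lambda\;\frac{1-\theta}{\theta^2}\,(e^\lambda-1)\,e^{-\lambda/\theta}\,d\lambda,\qquad\theta=1-e^{-t},\tag{5}$$
$$G^{\rm Nash}_\lambda=\frac1\lambda\int_0^\lambda G^{\rm Flow}_t\,dt.\tag{6}$$

Identity (4) is the formula $\int_0^\lambda ue^{\mu u}d\mu=e^{\lambda u}-1$. Identity (5) follows from
$$\int_0^\infty(e^{\lambda u}-1)\,e^{-\lambda/\theta}\,d\lambda=\frac{\theta^2u}{1-\theta u},\qquad G_t^{\rm Flow}(u)=\frac{(1-\theta)u}{1-\theta u}.$$
Identity (6) holds because $-\log(1-u+ue^{-t})$ vanishes at $t=0$ and has $t$-derivative $G^{\rm Flow}_t(u)$.

The weights in (4)–(6) are nonnegative, and setting $u=1$ shows that they have total mass one. Since $V$ is linear in the policy, the same identities hold for the true rewards. This proves the four inequalities. Differentiating the reward versions of (4) and (6) proves Corollary 1.

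For strictness, let $M=\max\{f(1),\limsup_nf(n)\}$. Suppose that two adjacent families have a common peak $P>M$.

The curve of the lower family is continuous on $[0,\infty)$ and equals $f(1)$ at zero. Its limit superior at infinity is at most $M$, because $\Pr(N=n)\to0$ for each fixed $n$. It therefore attains $P$ at a positive, finite parameter.

The curve of the upper family must then equal $P$ almost everywhere under the corresponding mixing law. If the upper family is BoN, this gives $f(1)=P$. Otherwise its curve equals $P$ on an interval. That curve is analytic in $\theta$, being a ratio of power series, so it is constant and again $f(1)=P$. Both cases contradict $P>M$. ∎

## C Iterated Self-Play

Let $\mathcal C$ be the set of continuous functions on $(-\infty,1]$ that are smooth on $(-\infty,1)$ with nonnegative derivatives of every order, including order zero. We say that a function on $[0,1]$ belongs to $\mathcal C$ if it has such an extension.

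Bernstein's theorem [17, Theorem 1.4] states that a smooth function $H$ on $(0,\infty)$ with $(-1)^kH^{(k)}\ge0$ for all $k\ge0$ is the Laplace transform of a positive measure on $[0,\infty)$. Applied to $H(x)=h(1-x)$, it shows that every $h\in\mathcal C$ has the form
$$h(u)=\int_{[0,\infty)}e^{\lambda(u-1)}\,\nu(d\lambda)$$
with $\nu$ finite and positive. **A probability density in $\mathcal C$ is therefore a mixture of tilts.**

The set $\mathcal C$ is closed under nonnegative linear combinations and products. Repeated use of the chain rule gives one more closure property.

$(\ast)$ Suppose that $g'\in\mathcal C$ and that $\varphi$ has nonnegative derivatives of all orders $k\ge0$ on a neighborhood of $(-\infty,g(1)]$. Then $\varphi\circ g\in\mathcal C$.

**Proof of Theorem 2.** We show by induction that $(\log q_j)'\in\mathcal C$. By $(\ast)$ with $\varphi=\exp$, this implies $q_j\in\mathcal C$. The case $j=0$ is clear.

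Let $\tilde q$ be the density defined by the right side of (1) without the term $\lambda_jG_{j+1}$. By the induction hypothesis,
$$(\log\tilde q)'=\sum_{i\le j}\alpha_{ji}(\log q_i)'+\sum_{i\le j}\eta_{ji}\,q_i\in\mathcal C,$$
and so $\tilde q\in\mathcal C$. If $\lambda_j=0$, then $q_{j+1}=\tilde q$ and the step is complete.

Otherwise, Lemma 1 shows that $q_{j+1}$ is a positive multiple of $\tilde q/(1-\theta\tilde G)$ with $0<\theta<1$. Apply $(\ast)$ with $g=\tilde G$ and $\varphi(z)=1/(1-\theta z)$, which is allowed because $\tilde G(1)=1<1/\theta$. This gives $q_{j+1}\in\mathcal C$. Then
$$(\log q_{j+1})'=(\log\tilde q)'+\lambda_j\,q_{j+1}\in\mathcal C,$$
which completes the induction.

Hence $V(q_j)\le\mathsf P(\mathrm{Tilt})$ for every $j$. Equality of the suprema follows because Tilt$(\lambda)$ is the first iterate of the scheme with $\eta_{00}=\lambda$ and $\lambda_0=0$. ∎

## D The Price of Each Hedge

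### D.1 Proof of Theorem 3

The density of the policy with parameter $\theta$ is $q_\theta(u)=\theta A'(\theta u)/A(\theta)$. Its ratio to the BoN density factorizes:
$$\frac{q_\theta(u)}{nu^{n-1}}=\frac1n\cdot\frac{\theta^n}{A(\theta)}\cdot\frac{A'(\theta u)}{(\theta u)^{n-1}}.\tag{7}$$

Define
$$m(\theta)=\frac{\theta A'(\theta)}{A(\theta)}=\mathbb E_\theta N,\qquad\tilde m(\theta)=1+\frac{\theta A''(\theta)}{A'(\theta)}=\frac{\mathbb E_\theta N^2}{\mathbb E_\theta N}.$$
These are the means of two nondegenerate exponential families in $\log\theta$. In all four cases they increase strictly from $1$ to $\infty$, and $\tilde m>m$.

The maximum in (2) is therefore attained at the point $\theta_n$ with $m(\theta_n)=n$. The minimum is attained at the point $z_n$ with $\tilde m(z_n)=n$. Since $\tilde m>m$, we have $u_n:=z_n/\theta_n\in(0,1)$. Let $\rho$ denote the right side of (2).

**Lower bound.** By (7), $q_{\theta_n}(u)\ge\rho\,nu^{n-1}$ for all $u$, with equality at $u_n$. Integrating against $r\ge0$ gives $\mathsf P(\mathcal F)\ge\rho f(n)$.

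**Sharpness.** We have $\theta\,\partial_\theta\log q_\theta(u)=\tilde m(\theta u)-m(\theta)$, which vanishes at $(\theta_n,u_n)$. To see that $\theta_n$ maximizes $\theta\mapsto q_\theta(u_n)$ globally, it suffices to check that $1/q(u)$ is convex in the original parameter of each method.

- For BoP, $\log q=\log(1+\mu u)+\mu(u-1)$ is concave in $\mu$.
- For Tilt, $\log q=\lambda u-\log\int_0^1e^{\lambda v}dv$ is concave in $\lambda$.
- For Flow, $1/q=u^2e^{-t}+2u(1-u)+(1-u)^2e^t$ is convex in $t$.
- For Nash, $1/q=\frac\lambda2\coth\frac\lambda2+\lambda(\frac12-u)$. This is convex because $(x\coth x)''=2(x\coth x-1)/\sinh^2x\ge0$.

Thus $\sup_\theta q_\theta(u_n)=\rho\,nu_n^{n-1}$. Let $r$ be the indicator of $[u_n-\varepsilon,u_n]$. All the densities are nondecreasing in $u$, so
$$\mathsf P(\mathcal F)\le\varepsilon\rho\,nu_n^{n-1},\qquad f(n)\ge\varepsilon\,n(u_n-\varepsilon)^{n-1}.$$
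Letting $\varepsilon\to0$ proves (2).

**Evaluation.** Since $\mathsf P(\mathrm{BoN})=\sup_nf(n)$ and each family contains $\pi_{\rm ref}$, the worst-case ratio of peaks is $\inf_{n\ge2}\rho_{\mathcal F}(n)$.

*Flow.* Here $\theta_n=1-1/n$ and $z_n=(n-1)/(n+1)$. Substitution gives $\frac14(1+1/n)^{n+1}$, which decreases to $e/4$.

*Nash.* Here $z_n=1-1/n$, so
$$\rho_{\rm Nash}(n)=\Bigl(1+\frac1{n-1}\Bigr)^{n-1}\max_{\lambda>0}\frac{(1-e^{-\lambda})^n}{\lambda}.$$
Taking $\lambda=\log n+\log\log n$ shows that the maximum is at least $(1-o(1))/\log n$. For the reverse bound, put $L=\log n-2\log\log n$. If $\lambda\ge L$, the quotient is at most $1/L$. If $\lambda\le L$, it is at most $(1-e^{-L})^{n-1}=o(1/\log n)$.

*Tilt and BoP.* For Tilt, $z_n=n-1$. Using Theorem 1 and then taking $\theta=n$ in (2), we get
$$1\ge\rho_{\rm BoP}(n)\ge\rho_{\rm Tilt}(n)\ge\frac1e\Bigl(1+\frac1{n-1}\Bigr)^{n-1}.$$
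The right side is increasing, equals $1-O(1/n)$, and exceeds $0.898$ for $n\ge5$. For $n=2,3,4$, formula (2) gives $0.893,\ 0.896,\ 0.909$ for BoP and $0.880,\ 0.875,\ 0.889$ for Tilt, to three decimals. This identifies both infima. ∎

### D.2 Proof of Theorem 4

The density of SBoN$(n,\lambda)$ is
$$q_{n,\lambda}(u)=n\,\mathbb E\Bigl[\frac1{1+We^{-\lambda u}}\Bigr],\qquad W=\sum_{j=2}^ne^{\lambda U_j}.\tag{8}$$

**(a)** Suppose that $q_{n,\lambda}$ lies in the $L^1$-closed convex hull of the BoN densities. Its CDF is then a pointwise limit of probability generating functions. Passing to a subsequence along which every coefficient converges shows that, on $[0,1)$, the CDF is a power series with nonnegative coefficients. The same then holds for $q_{n,\lambda}$.

Formula (8) defines an analytic function on a strip around the real axis. On that axis it is nonconstant and bounded by $n$. Pringsheim's theorem [18, Theorem IV.6] states that a power series with nonnegative coefficients and finite radius of convergence $R$ is singular at $R$. Our series therefore has infinite radius. But an entire series with nonnegative coefficients that is bounded on $[0,\infty)$ is constant, a contradiction.

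By the Hahn–Banach theorem, some $r\in L^\infty$ satisfies $V(q_{n,\lambda})>\sup_kf(k)$. An increasing affine transformation places its values in $[0,1]$.

**(b)** Write (8) as $\mathbb E[e^{\lambda u}/D]$ with $D=(e^{\lambda u}+W)/n\ge1$. For $\lambda\in[0,L]$, a variance bound gives
$$\mathbb E\Bigl|D-\int_0^1e^{\lambda v}dv\Bigr|=O(e^L/\sqrt n).$$
Hence $q_{n,\lambda}$ converges to the tilted density, uniformly in $u\in[0,1]$ and $\lambda\in[0,L]$. It follows that $\liminf_nS(n)\ge\mathsf P(\mathrm{Tilt})$, and that temperatures $\lambda\le L$ contribute at most $\mathsf P(\mathrm{Tilt})$ in the limit.

For a fixed pool of candidates, the probability of selecting a quantile at most $1-\varepsilon$ is nonincreasing in $\lambda$. Uniformly over $\lambda\ge L$, this probability is therefore at most $G_L^{\rm Tilt}(1-\varepsilon)+o(1)\le e^{-\varepsilon L}+o(1)$. Thus
$$\limsup_nS(n)\le\max\Bigl\{\mathsf P(\mathrm{Tilt}),\ \sup_{u>1-\varepsilon}r(u)+2\Vert r\Vert_\infty e^{-\varepsilon L}\Bigr\}.$$
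Let $L\to\infty$ and then $\varepsilon\to0$. The second term tends to $r(1)=\lim_{\lambda\to\infty}V_{\rm Tilt}(\lambda)\le\mathsf P(\mathrm{Tilt})$. This proves the convergence.

Finally, $f(n)\to r(1)$, so under the extra hypothesis Theorem 1 gives $\mathsf P(\mathrm{Tilt})<\mathsf P(\mathrm{BoN})$. Letting $\lambda\to\infty$ at fixed $n$ gives $S(n)\ge f(n)$. ∎

## E Beyond Ranks

### E.1 Proof of Theorem 5

Let $X=\log\frac U{1-U}$, and let $w$ be its density under $\pi$. Then $w(s)\propto e^{\Psi(Q(s))}\ell(s)$, where $\ell(s)=u(1-u)$ is the logistic density.

**Step 1: a one-sided curvature bound.** Put $k=\Psi'(Q)\,Q'\ge0$ and $\tau=2u-1<1$. Since $k'=\Psi''(Q)Q'^2+\Psi'(Q)Q''$, regularity gives $|k'|\le\delta k$. Also $(\log w)'=k-\tau$ and $\tau'=2\ell$. Therefore
$$\frac{w''}w=(k-\tau)^2+k'-2\ell\ \ge\ (k-\tau)^2-\delta(k-\tau)-\delta\tau-2\ell.$$
Completing the square yields
$$w''\ge-h\,w,\qquad h:=\delta+\tfrac14\delta^2+2(1-u).\tag{9}$$

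**Step 2: smoothing.** Let $Y$ be an independent logistic variable. It has mean zero and $\mathbb EY^2<3.3$. Taylor's formula and (9) give
$$w(s)-\mathbb E\,w(s-Y)\le\mathbb E\Bigl[Y^2\int_0^1(1-v)\,(hw)(s-vY)\,dv\Bigr].$$
The right side is nonnegative, and its integral over $s$ equals $\frac12\mathbb EY^2\cdot\mathbb E_\pi h$. Let $R(s)=r(u)\in[0,1]$. Multiplying by $R$ and integrating, we obtain
$$V(\pi)\le\mathbb E\,R(X+Y)+1.65\,\mathbb E_\pi h.$$

**Step 3: the smoothed policy is mostly a mixture of flows.** For $t\ge0$,
$$\Pr(t+Y\le s)=\frac1{1+e^{t-s}}=G^{\rm Flow}_t(u).$$
Conditioning on $X$ therefore gives
$$\mathbb E\,R(X+Y)\le\mathsf P(\mathrm{Flow})+\Pr(X<0)\le\mathsf P(\mathrm{Flow})+2\,\mathbb E_\pi[1-U],$$
where the last step is Markov's inequality. Combining Steps 2 and 3 proves (3).

**Gaussian scores.** Let the scores have standard deviation $\sigma$. Let $x$ be the standardized score, and let $\Phi$ and $\phi$ be the standard normal CDF and density. Then
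$$\frac{dx}{ds}=a(x):=\frac{\Phi(x)(1-\Phi(x))}{\phi(x)},\qquad\delta=\kappa\sigma\,a(x)+|a'(x)|.$$

The function $a$ is even. For $x>0$, the Mills ratio $M=(1-\Phi)/\phi$ is less than $2$ and satisfies $x/(1+x^2)\le M\le1/x$. We have
$$a=\Phi M,\qquad a'=(1-\Phi)-\Phi\,(1-xM).$$
Both $1-\Phi$ and $\Phi\,(1-xM)$ lie in $[0,1/(1+x^2)]$. Hence
$$\delta\le\kappa\sigma\min\{2,1/|x|\}+\frac1{1+x^2}.\tag{10}$$

If $\mathbb E_\pi U\to1$, then $x\to\infty$ in probability, and the error terms vanish by bounded convergence.

Under RLHF, $\kappa=0$ and $x\sim\mathcal N(b,1)$ with $D_{\rm KL}=b^2/2$. Then
$$\mathbb E_\pi\frac1{1+x^2}\le\frac4{b^2}+\Phi(-b/2),\qquad\mathbb E_\pi[1-U]=\Phi(-b/\sqrt2).$$
Both quantities are $O(1/b^2)$. ∎

### E.2 Proof of Proposition 1

We use $1/C_p=(p+1)(1+1/p)^p\le e(p+1)$.

**(a)** We have
$$f(n)=\frac{n}{(n+p)(n+p+1)\,C_p}.$$
This is largest at $n=p$ and $n=p+1$, where it equals $1/(2(2p+1)C_p)\to e/4$. Theorems 1 and 3 give the same limit for BoP and Tilt.

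**(b)** The Nash density is $q(u)=\theta/(\lambda(1-\theta u))$ with $\theta=1-e^{-\lambda}$. It is at most $1/(\lambda(1-u))$, so $V\le e/\lambda$. This settles the case $\lambda\ge\log p$.

If $\lambda\le\log p$, then $q\le(e^\lambda-1)/\lambda\le p/\log p$. Since $\int_0^1r\le e/(p+2)$, we again have $V\le e/\log p$.

**(c)** Put $\gamma=1$ if $\kappa=0$ and $\gamma=1/2$ if $\kappa=1$. Since $x\sim\sqrt{2s}$ as $s\to\infty$, bound (10) gives $h(s)=O(s^{-\gamma})$.

Fix a large $s$. Choose $\varepsilon=Ks^{-\gamma}$, with $K$ depending only on $\sigma$, so that $h\le\varepsilon$ on $[s/2,\infty)$. Let $T$ be the first positive zero of $y\mapsto\cos(\sqrt\varepsilon\,y)$. Then $T\le s/2$ for large $s$.

By (9), the function $g(y)=w(s+y)+w(s-y)$ satisfies $g''+\varepsilon g\ge0$ on $[0,T]$, with $g'(0)=0$. For $y\in[0,T]$, variation of constants gives
$$g(y)=g(0)\cos(\sqrt\varepsilon\,y)+\int_0^y\frac{\sin(\sqrt\varepsilon\,(y-v))}{\sqrt\varepsilon}\,(g''+\varepsilon g)(v)\,dv\ \ge\ 2w(s)\cos(\sqrt\varepsilon\,y).$$
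Integrating over $[0,T]$ yields $1\ge2w(s)/\sqrt\varepsilon$. Thus $w(s)=O(s^{-\gamma/2})$, uniformly over all $\kappa$-regular policies.

Now split $V=\int R\,w\,ds$ at $s=\frac12\log p$. Below this point, $R\le e(p+1)\exp\bigl(-p/(1+\sqrt p)\bigr)$. Above it, $w=O((\log p)^{-\gamma/2})$, while
$$\int R\,ds=\int_0^1\frac{r(u)}{u(1-u)}\,du=\frac1{p\,C_p}\le2e.$$
Hence $V=O((\log p)^{-\gamma/2})$. ∎
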